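# From local to global smoothing: the choice of the rolling window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rolling plug-in bandwidth of Giordano & Parrella (2014) minimizes the asymptotic risk of a local polynomial estimator over a moving window of width $a$. It is meant to lie between the optimal local and global bandwidths. We ask whether its asymptotic integrated risk lies between theirs, and whether that risk increases with $a$. Consider one covariate, homoscedastic errors and windows reflected at the boundary. For the rectangular window both answers are negative, and in local linear regression the sharp worst-case ratio to global smoothing is $(4+2^{4/5})/5\approx1.148$. A window never loses to global smoothing if and only if it is positive definite. For the Laplace window the risk is nondecreasing in $a$, for every regression function with a continuous derivative of the relevant order. The uniform relative error inherited from the pilot estimator is always nonincreasing in $a$ if and only if the window is self-decomposable. With a consistent pilot, the risk comparisons carry over to the integrated squared error, up to an explicit truncation term. With many covariates, the worst-case ratio for cubes tends to 16, and no fixed univariate window gives a monotone product window.

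**AMS 2000 subject classifications:** 62G08, 62G20, 42A82.

## 1. Aims and motivations

Suppose that we observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $X_i$ has density $f$ on $[0,1]$ and $\varepsilon_i$ has variance $\sigma^2$. Let $\hat m^{(v)}(x;h)$ be the local polynomial estimator of $m^{(v)}(x)$, with degree $p$ and bandwidth $h$. The best constant bandwidth $h_G$ is comparatively easy to estimate. The best local bandwidth $h_L(x)$ has a smaller asymptotic risk, but its estimates are unstable.

Global Adaptive Smoothing (GAS), proposed by Giordano & Parrella (2014), is a compromise. At each $x$ it uses the constant bandwidth that would be best on $[x-a/2,x+a/2]$. This bandwidth tends to $h_L$ as $a\to0$ and to $h_G$ as $a\to\infty$, and it is used without any post-smoothing. The parameter $a$ is therefore read as exchanging adaptability for stability.

This reading presupposes three properties:

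1. The rolling bandwidth is at least as good as $h_G$.
2. Its risk increases with $a$.
3. Its sensitivity to the pilot estimator decreases with $a$.

The first property is obvious for a fixed partition of the support, as in Fan & Gijbels (1995), because each bandwidth is used on the set where it was optimized. A rolling bandwidth is optimized on a whole window and used only at its centre, so that argument does not apply.

The aim of this paper is to find out when the three properties hold. All of them fail for the rectangular window, and all of them hold for the Laplace window $\frac12e^{-|x|}$. We characterize the windows having the first property and those having the third. The central result, Theorem 3, concerns the second. This property is the most delicate, since it can fail for a window that has the other two.

Moving windows have a long history in bandwidth selection. They appear in local cross-validation (Hall & Schucany, 1989; Mielniczuk *et al.*, 1989; Savchuk *et al.*, 2010) and in local plug-in rules (Brockmann *et al.*, 1993). The theory for such rules, including that of Giordano & Parrella (2014), mainly concerns how well a selector approaches its target. Müller & Stadtmüller (1987) and Cao (2001) compare the two extreme targets, local and global. To our knowledge, the ordering of the risks between these extremes has not been studied.

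Two ideas from elsewhere should be acknowledged. Silverman (1981) obtained monotonicity in a smoothing parameter from a special kernel, in his case for the number of modes and the Gaussian kernel. Also, our bias term turns out to be a power of the diversity index of Leinster & Cobbold (2012). Lemma 1 is a form of the maximum diversity theorem of Leinster & Meckes (2016) and Leinster & Roff (2021), for which we include a short proof. That theorem concerns a fixed kernel and does not compare different widths.

Section 2 defines the rolling bandwidth for a general window. Section 3 compares it with the global bandwidth, and section 4 studies the role of $a$. Section 5 treats estimated bandwidths, section 6 gives examples, and section 7 considers several covariates. Assumptions and proofs are in the appendix.

## 2. The rolling bandwidth and its risk

Integrals are over $[0,1]$ unless otherwise stated. Put

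$$g=(m^{(p+1)})^2f,\qquad \bar g=\int g,\qquad q=\frac{2v+1}{2p+3}\in(0,1).$$

Local linear regression has $q=1/5$. Under assumptions (a1)–(a3), $g$ is continuous, nonnegative and not identically zero. Every such function arises from some $m$, and "for all $g$" refers to this class.

The asymptotic mean integrated squared error of a bandwidth function, weighted by $f$, is

$$AMISE(h)=\int\Big\{B^2g(x)\,h(x)^{2(p+1-v)}+\frac{V\sigma^2}{n\,h(x)^{2v+1}}\Big\}dx,$$

where $B$ and $V$ are the usual kernel constants (Fan & Gijbels, 1996). For a function $u\ge0$ define

$$h[u](x)=\Big\{\frac{(2v+1)V\sigma^2}{2n(p+1-v)B^2\,u(x)}\Big\}^{1/(2p+3)}.\tag{1}$$

Then $h_L=h[g]$ and $h_G=h[\bar g]$.

A *window* is a symmetric probability density $w$ on $\mathbb R$ that is bounded away from zero near the origin. Write $\hat w$ for its characteristic function and $w_a(x)=w(x/a)/a$. We extend functions on $[0,1]$ to even functions of period 2, and set

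$$u_a=P_ag=w_a*g,\qquad h_a=h[u_a].$$

Thus $h_a(x)$ minimizes the $w_a$-weighted asymptotic risk around $x$. For the rectangular window $w=\mathbb I_{[-1/2,1/2]}$, it is the GAS bandwidth whenever $[x-a/2,x+a/2]\subset[0,1]$.

On $[0,1]$ the operator $P_a$ has the symmetric kernel

$$P_a(x,y)=\sum_{j\in\mathbb Z}\{w_a(x-y+2j)+w_a(x+y+2j)\}.$$

It preserves constants and integrals, and it multiplies $\cos(\pi kx)$ by $\hat w(\pi ka)$.

Substituting (1) into the $AMISE$ gives the relative risk

$$\rho(a)=\frac{AMISE(h_a)}{AMISE(h_G)}=\bar g^{-q}\int\big\{q\,g\,u_a^{q-1}+(1-q)\,u_a^q\big\}.\tag{2}$$

The two terms come from the squared bias and the variance. If $u_a(x)=0$ then $g(x)=0$, and we read both $g/u_a$ and the integrand as zero. By the arithmetic–geometric mean inequality,

$$\rho(a)\ge\rho_L:=\bar g^{-q}\int g^q,$$

and $\rho_L$ is the relative risk of $h_L$.

## 3. Setting the window: comparison with global smoothing

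**Theorem 1.** *If the window $w$ is nonincreasing on $(0,\infty)$, then for all $g$ and all $a>0$*

$$\rho(a)\le C_q:=1-q+q\,2^{1-q}.$$

*For the rectangular window the constant is sharp: $\sup_{a<a_0}\sup_g\rho(a)=C_q$ for every $a_0>0$.*

So no unimodal window has a larger worst case than the rectangular one. In local linear regression, GAS can lose 14.8% to global smoothing even when the pilot makes no error.

**Remark 1.** The loss is not caused by reflection. Let $a\le1$ and $\bar g=1$, and suppose that $g$ is averaged over $[x-a/2,x+a/2]\cap[0,1]$ instead. This changes $u_a$ only on two end intervals of length $a/2$. On such an interval $J$, both versions lie between $a^{-1}\int_Jg$ and $2/a$, so $J$ contributes at most $a^{1-q}$ to (2). The two risks therefore differ by at most $2a^{1-q}$, uniformly in $g$.

**Theorem 2.** *Fix a window $w$ and $a>0$. Then $\rho(a)\le1$ for all $g$ if and only if $\hat w(\pi ka)\ge0$ for all integers $k\ge1$. In that case $\rho(a)<1$ unless $h_a\equiv h_G$. In particular, $\rho(a)\le1$ for all $g$ and all $a$ if and only if $\hat w\ge0$, that is, $w$ is positive definite.*

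**Remark 2.** The bias correction of GAS uses the fact that the ratio of squared bias to variance equals $q/(1-q)$ at $h_L$. At $h_a$ this ratio is multiplied by $g/u_a$. The proofs show that the average of this factor is at most 1 for positive definite windows, and can approach 2 for the rectangular window.

## 4. Setting the parameter $a$: a monotone trade-off

Call a window *monotone* if $a\mapsto\rho(a)$ is nondecreasing for all $g$.

**Theorem 3.** *The Laplace window $w(x)=\frac12e^{-|x|}$ is monotone for every $q\in(0,1)$. More precisely, for all $g$ and $a>0$,*

$$a\rho'(a)\ \ge\ \frac{q^2(1-q)(4-q)}8\int\Big(\frac{u_a}{\bar g}\Big)^q\big(a\,\partial_a\log u_a\big)^2 .\tag{3}$$

*If $g$ is not constant, $\rho$ increases strictly from $\rho_L$ to $1$ as $a$ goes from $0$ to $\infty$. Moreover,*

$$\rho(a)=\int\Big(\frac{h_G}{h_a(x)}\Big)^{2v+1}\Big\{1-2(2v+1)(p+1-v)\,a^2\Big(\frac{h_a'(x)}{h_a(x)}\Big)^2\Big\}dx.\tag{4}$$

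By (4), the gain over global smoothing can be read from the bandwidths themselves. In local linear regression,

$$\rho(a)=\int\frac{h_G}{h_a}\Big\{1-4a^2\Big(\frac{h_a'}{h_a}\Big)^2\Big\}.$$

The next result shows that monotonicity is much more restrictive than positive definiteness.

**Proposition 1.** *Let $w$ be a window.*

*i) If $w$ is monotone for some $q$, then $\hat w$ is nonincreasing on $[0,\infty)$.*

*ii) If $w(x)\to\infty$ as $x\to0$, then $w$ is not monotone for any $q$.*

*iii) If $w$ is continuous, nonincreasing on $[0,\infty)$ and compactly supported, then there is $q_0>0$ such that $w$ is not monotone for any $q<q_0$.*

Part *iii)* applies when $v=0$ and $p$ is large. So, among continuous unimodal windows, monotonicity for all degrees requires unbounded support.

We turn to the other side of the trade-off. Let $\tilde g$ be a pilot estimate of $g$, and let

$$e(a)=\sup_x\Big|\log\frac{h[P_a\tilde g](x)}{h_a(x)}\Big|$$

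be the uniform relative error of the resulting bandwidth. An error in $\sigma^2$ can be absorbed into $\tilde g$. Recall that $w$ is *self-decomposable* if, for every $c\in(0,1)$, we have $\hat w(\xi)=\hat w(c\xi)\varphi_c(\xi)$ for some characteristic function $\varphi_c$.

**Theorem 4.** *The function $e$ is nonincreasing for all positive continuous $g$ and $\tilde g$ if and only if the window is self-decomposable.*

The Laplace window qualifies, with $\varphi_c(\xi)=c^2+(1-c^2)/(1+\xi^2)$. For this window, enlarging $a$ never lowers the risk of the target and never raises the error of its estimate, for every realization of the pilot. Self-decomposable densities are infinitely divisible, so they cannot have compact support (Sato, 1999).

## 5. Theoretical results for the estimated bandwidth

Let $\tilde u_a$ be estimators of $u_a$, for $a$ in a set $A_n\subset(0,\infty)$. Suppose that

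$$\sup_{a\in A_n}\int|\tilde u_a-u_a|\xrightarrow{p}0,\qquad\hat\sigma^2\xrightarrow{p}\sigma^2.\tag{5}$$

Fix $\eta\in(0,1)$ with $\max g\le1/\eta$. Truncate $\tilde u_a$ to $[\eta,1/\eta]$ and insert it, together with $\hat\sigma^2$, into (1). Call the result $\hat h_a$, and write

$$ISE(h)=\int\{\hat m^{(v)}(x;h(x))-m^{(v)}(x)\}^2f(x)\,dx.$$

**Theorem 5.** *Under assumptions (a1)–(a3) and (5), for every window,*

$$\sup_{a\in A_n}\Big|\frac{ISE(\hat h_a)}{AMISE(h_G)}-\rho(a)\Big|\le D\,(\eta/\bar g)^q+o_p(1).$$

*Here $D$ depends only on $w$. We may take $D=1$ for positive definite windows and $D=2$ for unimodal ones. The term in $\eta$ can be dropped if $u_a\ge\eta$ for all $a\in A_n$.*

Since the result is uniform, it covers every data-driven choice of $a\in A_n$. With a positive definite window, no such choice is asymptotically worse than global smoothing, apart from the truncation term.

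**Remark 3.** The first condition in (5) holds with $A_n=(0,\infty)$ if $\tilde u_a=P_a\tilde g$ and $\int|\tilde g-g|\xrightarrow{p}0$, because $P_a$ is an $L^1$ contraction. GAS avoids estimating $f$ by using a pilot $\tilde m$ in

$$\tilde u_a(x)=\frac1n\sum_{i=1}^nP_a(x,X_i)\{\tilde m^{(p+1)}(X_i)\}^2.\tag{6}$$

Suppose that $n^{-1}\sum_i(\tilde m^{(p+1)}-m^{(p+1)})^2(X_i)\xrightarrow{p}0$ and that $w$ has bounded variation. Replacing $\tilde m$ by $m$ changes (6) by $o_p(1)$ in $L^1$, uniformly in $a$. Integration by parts bounds the remaining error by $(1+1/a)\,O_p(n^{-1/2})$. Hence we may take $A_n=[a_n,\infty)$ whenever $a_n\sqrt n\to\infty$.

## 6. The windows at work

Model 6 of Giordano & Parrella (2014) has $m(x)=\sin(5\pi x)$ and a uniform design. For $p=1$, $g$ is proportional to $1-\cos(10\pi x)$. By Lemma 2, the reflected rectangular window has $\rho(a)>1$ exactly when $\sin(5\pi a)<0$. This includes every $a$ in $(0.2,0.4)$ and $(0.6,0.8)$. The Laplace window has $\rho(a)<1$ for every $a$.

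Table 1 collects the consequences of sections 3 and 4. We have not been able to decide whether the Gaussian window is monotone for one covariate.

**Table 1.** *Properties of some windows, for one covariate*

| Window | Never worse than $h_G$ | Risk nondecreasing in $a$ | Pilot error nonincreasing in $a$ |
|---|---|---|---|
| Rectangular, Epanechnikov | no | no | no |
| Triangular | yes | no | no |
| Linnik, $\hat w(\xi)=1/(1+\lvert\xi\rvert)$ | yes | no | yes |
| Gaussian | yes | not settled | yes |
| Laplace | yes | yes | yes |

The Linnik density is $\pi^{-1}\int_0^\infty se^{-s}(s^2+x^2)^{-1}ds$, which diverges at the origin. It is self-decomposable with $\varphi_c(\xi)=c+(1-c)/(1+|\xi|)$.

The unbounded support of the Laplace window is no computational burden. Its reflected kernel is

$$P_a(x,y)=\frac{\cosh(x/a)\cosh((1-y)/a)}{a\sinh(1/a)},\qquad x\le y.$$

After sorting, (6) is therefore obtained at all design points from two cumulative sums.

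## 7. Further extensions: several covariates

Consider local linear regression on $[0,1]^d$ with a scalar bandwidth and a spherically symmetric kernel. By the expansions of Ruppert & Wand (1994), formula (2) remains valid with

$$g=(\Delta m)^2f,\qquad q=\frac d{d+4}.$$

Windows are now even in each coordinate, $w_a(x)=a^{-d}w(x/a)$, and we reflect in each coordinate. All the examples below can be taken to be squares of smooth functions. They thus arise from a smooth $m$ and a uniform design, by solving $\Delta m=\sqrt g$.

Theorem 2 and Proposition 1 *ii)* hold with the same proofs, using products of cosines. In particular, the direct analogue of the Laplace window, $\hat w(\xi)=1/(1+|\xi|^2)$, is not monotone for $d\ge2$, since it diverges at the origin. Let $\delta_d$ be the maximal density of sphere packings in $\mathbb R^d$.

**Theorem 6.** *In the setting of this section:*

*i) For the uniform window on a cube, $\sup_{a,g}\rho(a)=1-q+q\,2^{d(1-q)}$.*

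*ii) For the uniform window on a ball,*

$$0\le\sup_{a,g}\rho(a)-q\,(2^d\delta_d)^{1-q}\le\frac4{d+4}.$$

*iii) Fix a univariate window $w$, and $b>0$ with $\hat w(\pi b)\ne0$. There are smooth positive functions $g_d$ such that, for the product window $w^{\otimes d}$,*

$$\lim_{d\to\infty}\frac{\rho(b)}{\rho_L}=1,\qquad\lim_{d\to\infty}\frac{\rho(a)}{\rho_L}>1\quad\text{whenever }\hat w(\pi a)\ne\hat w(\pi b).$$

*Hence $w^{\otimes d}$ is not monotone for any sufficiently large $d$.*

The constant in *i)* is about 1.51 for $d=2$, equals 2.5 for $d=4$, and tends to 16. By *ii)*, the worst-case ratio for balls tends to one if and only if $\delta_d=2^{-d+o(d)}$. Positive definite windows thus protect against the loss in every dimension, whereas the ordering of Theorem 3 is eventually lost under products.

## Appendix: Assumptions and proofs

**Assumptions**

(a1) The pairs $(X_i,\varepsilon_i)$ are i.i.d., with $\varepsilon_i$ independent of $X_i$, $E\varepsilon_i=0$, $\sigma^2>0$ and $E\varepsilon_i^4<\infty$. The density $f$ is continuous and positive on $[0,1]$.

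(a2) The derivative $m^{(p+1)}$ is continuous on $[0,1]$ and not identically zero. The integer $p-v$ is positive and odd.

(a3) The kernel $K$ of the estimator is a symmetric density, Lipschitz on $\mathbb R$ and supported in $[-1,1]$, with bias constant $B\ne0$.

Outside Theorem 5, these assumptions serve only to give (2) its meaning. Since (2) is invariant under scaling of $g$, we take $\bar g=1$ when convenient.

**Lemma 1.** *Suppose that*

$$\int\psi\,P_a\psi\ge D^{-1}\Big(\int\psi\Big)^2\quad\text{for all continuous }\psi\ge0.\tag{7}$$

*Then, for all $g$, we have $\int g/u_a\le D$ and $\rho(a)\le1-q+qD^{1-q}$. The last inequality is strict unless $u_a$ is constant. This holds in any dimension.*

*Proof.* For $\epsilon>0$ put $G=g+\epsilon$ and $\psi=G/P_aG$. We have

$$2\psi(x)\psi(y)\le\psi(x)^2\frac{G(y)}{G(x)}+\psi(y)^2\frac{G(x)}{G(y)}.$$

Integrating against the symmetric kernel $P_a(x,y)$ gives

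$$\int\psi\,P_a\psi\le\int\psi^2\,\frac{P_aG}G=\int\psi.$$

By (7), $\int\psi\le D$. Letting $\epsilon\to0$, Fatou's lemma gives $\int g/u_a\le D$.

Now let $\bar g=1$. By Hölder's inequality,

$$\int g\,u_a^{q-1}=\int g^q(g/u_a)^{1-q}\le D^{1-q}.$$

By Jensen's inequality $\int u_a^q\le1$, strictly unless $u_a$ is constant. □

**Lemma 2.** *Let $g=1+\theta\cos(\pi kx)$, with $0<|\theta|\le1$ and $k\ge1$. Then $\rho(a)=r(\hat w(\pi ka))$, where $r$ is strictly decreasing on $(-1,1)$ and $r(0)=1$.*

*Proof.* We have $u_a=1+\lambda\theta\cos(\pi kx)$ with $\lambda=\hat w(\pi ka)$, and $|\lambda|<1$ because $w$ is a density. Denote by $r(\lambda)$ the resulting value of (2). Clearly $r(0)=1$. Since

$$\partial_u\{q\,g\,u^{q-1}+(1-q)u^q\}=q(1-q)\,u^{q-2}(u-g),\tag{8}$$

we obtain

$$r'(\lambda)=-q(1-q)(1-\lambda)\,\theta^2\int u_a^{q-2}\cos^2(\pi kx)\,dx<0.\qquad\square$$

*Proof of Theorem 2.* If all the eigenvalues $\hat w(\pi ka)$ are nonnegative, expansion in the cosine basis gives (7) with $D=1$, and Lemma 1 applies. If one of them is negative, Lemma 2 gives a $g$ with $\rho(a)>1$. □

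*Proof of Theorem 1.* The uniform density on $[-s,s]$ is at least one half of the triangular density on $[-s,s]$, and the latter is positive definite. So (7) holds with $D=2$ for all rectangular windows and all $a$. A symmetric unimodal density is a mixture of these, so it also satisfies (7) with $D=2$. Lemma 1 gives the upper bound.

For later use, note that every window dominates a positive multiple of a rectangular one. Hence every window satisfies (7) with a finite $D$ that does not depend on $a$.

For sharpness, fix an integer $k>2/a_0$ and let $0<t<1/(6k)$. Take $g$ even, of period $1/k$ and mean one, and supported within distance $t$ of $k^{-1}\mathbb Z$. It consists of bumps of mass $1/k$. Let $a=2/k-4t$.

A window centred in a bump contains that bump and no mass from the others. So $u_a=1/(ka)$ on the support of $g$. A window centred at distance more than $3t$ from $k^{-1}\mathbb Z$ contains exactly two bumps, and there $u_a=2/(ka)$. Also $u_a\le2/(ka)$ everywhere. As $t\to0$ we have $ka\to2$, and hence

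$$\int g\,u_a^{q-1}\to2^{1-q},\qquad\int u_a^q\to1.\tag{9}$$

Thus $\rho(a)\to C_q$. □

*Proof of Theorem 3.* Let $\bar g=1$ and $u=u_a$. The function $u$ is positive, twice continuously differentiable, even and periodic. It satisfies

$$u-a^2u''=g,\qquad a|u'|\le u.\tag{10}$$

The inequality follows from $a|w_a'|=w_a$ and $g\ge0$.

A direct calculation gives $a\,\partial_aw_a=2(w_a*w_a-w_a)$. So $a\,\partial_au=2z$, where $z=P_au-u$. Applying $1-a^2\partial_x^2$ to $z$, we find

$$z-a^2z''=u-g.\tag{11}$$

We use (8) and (11), and integrate by parts. There are no boundary terms, since $z'(0)=z'(1)=0$. This gives

$$\frac{a\rho'(a)}{2q(1-q)}=\int u^{q-2}z\,(z-a^2z'')=\int u^{q-2}\Big\{z^2+(az')^2-(2-q)\frac{au'}u\,z\,(az')\Big\}.$$

Completing the square in $az'$ and using (10), the expression in braces is at least

$$z^2\Big\{1-\frac{(2-q)^2}4\Big(\frac{au'}u\Big)^2\Big\}\ge\frac{q(4-q)}4\,z^2.$$

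Since $z=\frac12u\,a\,\partial_a\log u$, this proves (3). If $z\equiv0$, then $u=g$ by (11). Then $u''=0$ by (10), and $g$ is constant by periodicity. So $\rho'>0$ for nonconstant $g$.

Next, (10) and another integration by parts give

$$\rho(a)=\int u^q-qa^2\int u^{q-1}u''=\int u^q\Big\{1-q(1-q)\Big(\frac{au'}u\Big)^2\Big\}.\tag{12}$$

Substituting $u=(h_G/h_a)^{2p+3}$ yields (4).

As $a\to\infty$, $u\to1$ uniformly, so $\rho(a)\to1$ by (2). As $a\to0$, $u\to g$ uniformly. Also $au'=(aw_a')*g\to0$ uniformly, because $aw_a'$ has integral zero and modulus $w_a$. The integrand in (12) is bounded by $u^q$ and tends to $g^q$ at every point. Hence $\rho(a)\to\rho_L$. □

*Proof of Proposition 1.* Part *i)* follows from Lemma 2 with $k=1$.

For *ii)*, choose $a<b$ with $\hat w(\pi a)>\hat w(\pi b)$. For small $\epsilon>0$ put

$$g_0=\frac{2-\cos\pi x}6,\qquad g_1=1+\epsilon\cos\pi x-g_0>0.$$

Approximate $g_1\,dx$ weakly by finitely many atoms of the same total mass. Replace each atom by a narrow smooth bump, and add $g_0$. We evaluate (2) for this function at $s\in\{a,b\}$.

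For fixed atoms, $u_s\to\infty$ uniformly on the bumps as they shrink, because $w$ diverges at the origin. Their contribution to the bias term therefore vanishes. Moreover $u_s\ge1/6$ throughout, and convolution with an integrable function turns weak convergence of measures on the circle into $L^1$ convergence.

Along a diagonal sequence, then, $u_s$ tends in $L^1$ to $U_s=1+\epsilon\,\hat w(\pi s)\cos\pi x$, and

$$\rho(s)\to q\int g_0U_s^{q-1}+(1-q)\int U_s^q=1-\frac{2q}3+\frac{q(1-q)}{12}\,\epsilon\,\hat w(\pi s)+O(\epsilon^2).$$

For small $\epsilon$ this is larger at $a$ than at $b$.

For *iii)*, rescale $w$ so that it is positive exactly on $(-1,1)$. Choose $x_j\uparrow1$ with $w(x_j)=2^{-j}w(0)$. Since $\sum_j(x_{j+1}-x_j)<\infty$, we have $j(x_{j+1}-x_j)\to0$ along a subsequence. We work along it, with

$$\epsilon=2^{-j},\qquad a=1/x_{j+1}<b=1/x_j.$$

Let $\gamma$ be the measure with mass $1/2$ at $0$ and mass $\epsilon/2$ at $1$. For large $j$ and $s\in\{a,b\}$, the function $u_s=P_s\gamma$ is positive and satisfies

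$$s\,u_s(x)=w\Big(\frac xs\Big)+w\Big(\frac{2-x}s\Big)+\epsilon\,w\Big(\frac{1-x}s\Big)+\epsilon\,w\Big(\frac{1+x}s\Big).$$

Define $J(s)=\int u_s^{-1}d\gamma+\int\log u_s$. Both $1/u_a(0)$ and $1/u_b(0)$ tend to $1/w(0)$, while

$$\frac\epsilon{u_a(1)}=\frac a{2w(0)},\qquad\frac\epsilon{u_b(1)}=\frac b{3w(0)}.$$

So the first term of $J$ is smaller at $b$ than at $a$ by $1/(12w(0))+o(1)$.

For the second term, put $L=\log\max(w,\epsilon)$. The ratio $s\,u_s(x)/\max\{w(x/s),\epsilon\}$ lies between positive constants not depending on $j$, and tends to one for each $x<1$. Therefore

$$\int\log u_s=s\int_0^{1/s}L(y)\,dy+o(1).$$

Since $|L|=O(j)$, the values at $a$ and $b$ differ by $O(j(b-a))+o(1)=o(1)$.

We may thus fix $j$ with $J(b)<J(a)$. As $q\to0$,

$$q\int u_s^{q-1}d\gamma+(1-q)\int u_s^q=1+q\{J(s)-1\}+O(q^2).$$

For all small $q$ this is smaller at $b$ than at $a$. The kernel $P_s$ is continuous, so the strict inequality persists for continuous densities close enough to $\gamma$ in the weak topology. □

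*Proof of Theorem 4.* Let $w$ be self-decomposable and $a<b$. Then $w_b=\mu*w_a$ for a probability measure $\mu$. The inequalities $C^{-1}P_ag\le P_a\tilde g\le CP_ag$ are preserved by convolution with $\mu$. Hence $e(b)\le e(a)$.

Conversely, take $g=1$ and $\tilde g=1+\epsilon\psi$, and let $\epsilon\to0$. We obtain

$$\|P_b\psi\|_\infty\le\|P_a\psi\|_\infty\qquad\text{for all }\psi\in C[0,1]\text{ and }a<b.$$

So the functional $P_a\psi\mapsto P_b\psi(0)$ is well defined, has norm one, and maps $1$ to $1$. By the Hahn–Banach and Riesz theorems, it is represented by a probability measure on $[0,1]$.

Draw a variable from this measure, give it a random sign, and call it $T$. Let $Z\sim w$ be independent of $T$. Taking $\psi=\cos(\pi kx)$ gives

$$\hat w(\pi kb)=\hat w(\pi ka)\,Ee^{i\pi kT},\qquad k\in\mathbb Z.\tag{13}$$

Thus $bZ$ and $aZ+T$ have the same law modulo 2. Since $|T|\le1$,

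$$|T|\le a|Z|+\operatorname{dist}(aZ+T,2\mathbb Z),$$

and the last term is stochastically smaller than $b|Z|$.

Now fix $c\in(0,1)$, put $a=cb$ and let $b\to0$. The variables $T/b$ are tight, so along a subsequence their characteristic functions converge locally uniformly to a characteristic function $\varphi_c$. Choosing $k$ in (13) with $\pi kb\to\xi$ gives $\hat w(\xi)=\hat w(c\xi)\varphi_c(\xi)$. □

*Proof of Theorem 5.* Put $\tau=n^{-1/(2p+3)}$, and write

$$\hat h_a=\tau\hat c_a,\qquad h[\max(u_a,\eta)]=\tau c_a.$$

With probability tending to one, all the functions $\hat c_a$ and $c_a$ take values in a fixed compact interval $H\subset(0,\infty)$. By (5), $\sup_{a\in A_n}\int|\hat c_a-c_a|\xrightarrow{p}0$. The family $\{c_a:a>0\}$ does not depend on $n$. It is equicontinuous, because the modulus of continuity of $u_a$ is at most that of $g$.

For $c\in H$, the polynomial reproduction property gives

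$$E_n(x,c):=\frac{\hat m^{(v)}(x;\tau c)-m^{(v)}(x)}{\tau^{p+1-v}}=\sum_i\omega_i(x,c)\{\varepsilon_i+r_i(x)\}.$$

Here $r_i(x)$ is the remainder of the Taylor expansion of degree $p$ of $m(X_i)$ about $x$. Only points with $|X_i-x|\le C\tau$ occur, and for them $|r_i(x)|\le C\tau^{p+1}=C(n\tau)^{-1/2}$.

The empirical distribution function of the design has uniform error $O_p(n^{-1/2})=o_p(\tau)$. We can therefore work on a design event, of probability tending to one, on which two facts hold uniformly in $x$ and $c$. At most $Cn\tau$ points occur in the sum, and the normalized local moment matrices have eigenvalues bounded away from zero.

Since $K$ is Lipschitz, on this event the weights are Lipschitz in $c$ and

$$|\omega_i|+|\partial_c\omega_i|\le C(n\tau)^{-1/2}.$$

Hence $E_n$ and $\partial_cE_n$ have uniformly bounded fourth moments given the design. Put

$$M_n(x)=\int_H\{E_n^2+(\partial_cE_n)^2\}\,dc,$$

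so that $\int M_n^2=O_p(1)$. By the Cauchy–Schwarz inequality in $c$,

$$|E_n(x,c)^2-E_n(x,c')^2|\le CM_n(x)\,|c-c'|^{1/2}.$$

It follows that, simultaneously for all measurable functions $c,c'$ with values in $H$,

$$\frac{|ISE(\tau c)-ISE(\tau c')|}{AMISE(h_G)}\le O_p(1)\Big(\int|c-c'|\Big)^{1/2}.\tag{14}$$

Fix a deterministic continuous $c$. We apply the conditional bias and variance expansions at interior points (Fan & Gijbels, 1996, Theorem 3.1) and dominated convergence. They show that the conditional mean of $ISE(\tau c)/AMISE(h_G)$ converges in probability to $AMISE(\tau c)/AMISE(h_G)$. The conditional variance is $O(\tau)$, because the errors at points more than $2C\tau$ apart are conditionally independent.

Apply this to a finite net of $\{c_a\}$ and use (14). We obtain

$$\sup_{a\in A_n}\frac{|ISE(\hat h_a)-AMISE(\tau c_a)|}{AMISE(h_G)}\xrightarrow{p}0.$$

It remains to bound the effect on (2) of replacing $u=u_a$ by $u^*=\max(u,\eta)$. We have $0\le(u^*)^q-u^q\le\eta^q$ and

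$$0\le g\{u^{q-1}-(u^*)^{q-1}\}\le\frac gu\,u^q\,\mathbb I(u<\eta)\le\frac gu\,\eta^q.$$

By Lemma 1 the effect is at most $D(\eta/\bar g)^q$, with $D\ge1$ as in the proofs of Theorems 1 and 2. It is zero if $u\ge\eta$. □

*Proof of Theorem 6.* For *i)*, the uniform density on a cube dominates $2^{-d}$ times a product of triangular densities. So (7) holds with $D=2^d$. For sharpness, take the $d$-fold tensor product of the example leading to (9). Both integrals factorize.

For *ii)*, let $w_a$ be uniform on the ball $S_a$ of radius $a$. For a cube $Q$, let $N_Q$ be the largest number of points of $Q$ with mutual distances greater than $a$. By the definition of the packing density, $N_Q|S_a|/|Q|\to2^d\delta_d$ as the side of $Q$, divided by $a$, tends to infinity.

We use Turán's theorem (see Motzkin & Straus, 1965). In a graph with independence number at most $N$, the proportion of ordered pairs of vertices that are equal or adjacent is at least $1/N$. Apply it to a sample from the density proportional to $\psi$ on $Q$, joining points at distance at most $a$, and let the sample size grow. If $Q$ is a union of period cells, this gives

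$$|Q|\,|S_a|\int\psi\,P_a\psi\ \ge\ \iint_{Q\times Q}\mathbb I(|x-y|\le a)\,\psi(x)\psi(y)\,dx\,dy\ \ge\ \frac{|Q|^2(\int\psi)^2}{N_Q}.$$

Letting $Q$ grow yields (7) with $D=2^d\delta_d$, and Lemma 1 gives the upper bound.

For the lower bound, choose $N$ points of $[0,1]^d$ at distance greater than $a$ from each other and from the boundary, with $N|S_a|\to2^d\delta_d$ as $a\to0$. Let $g$ consist of sufficiently narrow bumps of mass $1/N$ at these points. On its support $u_a=1/(N|S_a|)$, so $\rho(a)\ge q(N|S_a|)^{1-q}$.

For *iii)*, let $P_a$ denote the univariate operator, and put

$$\nu=1+\tfrac12\cos\pi x,\qquad\mu=P_b\nu,\qquad g_d=\mu^{\otimes d}+d^{-1}\nu^{\otimes d}.$$

Then $u_a=(P_a\mu)^{\otimes d}+d^{-1}(P_a\nu)^{\otimes d}\ge2^{-d}$, so $u_a^{q-1}\le16$. Also $\int u_a=\int g_d=1+1/d$ and $1-q=4/(d+4)$. Therefore the integral in (2) equals

$$\int\mu^{\otimes d}\,u_a^{-4/(d+4)}+O(1/d).$$

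Under the density $\mu^{\otimes d}$, the law of large numbers gives

$$d^{-1}\log u_a\xrightarrow{p}\max\Big\{\int\mu\log P_a\mu,\ \int\mu\log P_a\nu\Big\}.$$

The same argument with $g_d$ in place of $u_a$ gives $\int g_d^q\to\exp(-4\int\mu\log\mu)$. By bounded convergence,

$$\frac{\rho(a)}{\rho_L}\to\exp\big[4\min\{KL(\mu,P_a\mu),\,KL(\mu,P_a\nu)\}\big],$$

where $KL$ is the Kullback–Leibler divergence. The first divergence is positive, because $\hat w(\pi b)\ne0$ and $\hat w(\pi a)<1$. The second vanishes exactly when $\hat w(\pi a)=\hat w(\pi b)$.

Since $\hat w(\pi a)\to1$ as $a\to0$, some fixed $a<b$ has $\rho(a)>\rho(b)$ for all large $d$. □
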